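# An $M^{2/7}$ lower bound, sharp up to logarithms, for dimension-free deterministic methods for quadratic monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed monotone complementarity problems with a quadratic map, $M$ non-negative variables and arbitrarily many free variables. Let $L$ be the Lipschitz constant of the Jacobian and $d$ a bound on the norm of a solution. Up to logarithmic factors, a deterministic method needs $\min\{M^{2/7},(Ld^2/\delta)^{2/5}\}$ evaluations of the map and its Jacobian to reach residual $\delta$, and this many suffice. The lower bound holds already for systems of convex quadratic inequalities, and it uses exponentially many free variables. The upper bound counts evaluations only, not arithmetic operations.

**keywords.** monotone, complementarity problem, quadratic map, lower bound, interior point methods, proximal point method.

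**AMS subject classification.** 90C60, 90C33, 90C51, 47H05, 68Q17.

## Introduction

A complexity estimate describes one algorithm. To know how much room it leaves for better ones, we must fix the information available to an algorithm and bound from below how much of it is needed. For Newton-type methods the natural unit is one evaluation of the map and of its Jacobian.

Building on [10], Sicre and Svaiter [14] proposed a proximal interior point method for complementarity problems on $\mathbb R^N\times\mathbb R^M_+$ with a monotone map whose Jacobian is $L$-Lipschitz. Let $d$ bound the distance to a solution, let $\delta$ be the residual tolerance, and put $K=Ld^2/\delta$. With gap tolerance $\delta d$, their ergodic estimate is $\mathcal O(M^{1/6}K^{2/3})$ evaluations, plus $\sqrt M$ times a logarithm. The method is deterministic and the estimate is *dimension-free*, that is, independent of $N$.

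For general smooth monotone maps the optimal dependence on $K$ is now known to be $K^{2/5}$ [7, 15, 16]. A lower bound with this exponent was proved in [3] for a restricted class of methods, and in [9, 15] for arbitrary ones. The hard maps of [9, 15] are built from functions that vanish on an interval, so they are not polynomial.

The role of $M$ is seen most clearly on quadratic maps. A quadratic map that is monotone on the whole space is affine. However, [14] requires monotonicity only on $\mathbb R^N\times\mathbb R^M_+$, and so admits non-linear quadratic maps. These include the optimality systems of all convex quadratically constrained programs. For such programs, interior point methods use $\mathcal O(\sqrt M)$ Newton steps per digit [12]. For related regression problems the exponent $1/3$ is known, with polynomial dependence on the accuracy [2, 4].

We determine how far dimension-free deterministic estimates can be improved on quadratic maps. First, we prove that
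$$\min\{(M/300)^{2/7},\,(K/256)^{2/5}\}-1$$
evaluations are necessary, for both stopping criteria of [14] and for any gap tolerance. Second, we prove that $\mathcal O(M^{2/7}\log^5(MK))$ evaluations suffice for every quadratic monotone map. Together with [15], this shows that the lower bound is sharp up to logarithms for all $M$ and $K\ge2$.

The hard instances have $N$ exponential in $M$. We make no claim of optimality for small $N$ or among randomized methods. Our algorithm solves non-linear auxiliary problems between evaluations, so its bound is not a count of linear systems.

Several ingredients are borrowed. Resisting oracles go back to [11], and chains of differences were used for saddle problems in [3]. We hide such a chain by means of volumetric spanners [1, 6]. The algorithm uses the polynomial designs of [5, 8], acceleration with balls of fixed radius as in [2], and the extrapolated warm starts for resolvents of [15, 16].

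Section 1 describes the problem class and Section 2 proves the lower bound. Section 3 defines a long interior point step, and Sections 4 and 5 show how to compute it with few evaluations. Section 6 contains the algorithm and the final estimates.

## 1 Quadratic monotone complementarity problems

From now on $M\ge1$, $\Omega=\mathbb R^N\times\mathbb R^M_+$, and $\mathbf N_\Omega$ is the normal cone operator of $\Omega$. Points are written $z=(x,y)$, directions $h=(h^x,h^y)$, and $e_j$ is the $j$-th coordinate vector. For a symmetric matrix $A$ we write $A[a,b]=\langle a,Ab\rangle$ and $A[a]=A[a,a]$. The problem is
$$0\in T(z),\qquad T=F+\mathbf N_\Omega, \tag{1}$$
under the following assumptions.

**a.1)** $F$ is monotone in $\Omega$.

**a.2)** The components of $F$ are polynomials of degree at most two, and $DF$ is $L$-Lipschitz.

**a.3)** Problem (1) has a solution of norm at most $d$.

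Recall that $v\in T^{[\varepsilon]}(z)$ means $\langle z-z',v-v'\rangle\ge-\varepsilon$ for all $z'$ and all $v'\in T(z')$.

**Definition 1.1.** A *$\delta$-solution* is a pair $(z,s)$ with
$$y,s\ge0,\qquad\langle y,s\rangle=0,\qquad\|F(z)-(0,s)\|\le\delta .$$
A point $z$ is a *weak $\delta$-solution* if $T^{[\varepsilon]}(z)$ contains a vector of norm at most $\delta$ for some finite $\varepsilon\geq 0$.

A $\delta$-solution is a weak one. So are the ergodic and, by [14, Lemma 4.1], the point-wise approximate solutions of [14]. We prove the lower bound for weak $\delta$-solutions and the upper bound for $\delta$-solutions.

An *evaluation* at $z$ returns $F(z)$ and $DF(z)$. A *deterministic method* knows $N,M,L,d,\delta$. It chooses each evaluation point, and its output, as an arbitrary function of the previous answers. The substitution $F\mapsto F(d\,\cdot)/(Ld^2)$ shows that $L,d,\delta$ matter only through $K=Ld^2/\delta$.

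For symmetric matrices $S_1,\dots,S_M$ of order $N+M$, define
$$S(y)=\sum_{j=1}^My_jS_j,\qquad Q_S(h)=S(h^y)h-\frac12\sum_{j=1}^MS_j[h]\,(0,e_j).$$

**Proposition 1.2.** *Let $F$ have degree at most two and be monotone in $\Omega$. There are positive semidefinite $S_0,\dots,S_M$ such that the symmetric part of $DF(z)$ is $S_0+S(y)$. Moreover, for $h=z'-z$,*
$$F(z')=F(z)+DF(z)h+Q_S(h), \tag{2}$$
$$\langle F(z')-F(z),h\rangle=S_0[h]+\tfrac12S(y+y')[h]. \tag{3}$$

*Proof.* The symmetric part of $DF(z)$ is affine in $z$ and positive semidefinite on $\Omega$. Hence it does not depend on $x$, and its coefficients are positive semidefinite. Integration along the segment gives (3).

The symmetric part of $DQ_S(h)$ is $S(h^y)$. Therefore the trilinear form $\langle D^2(F-Q_S)[a,b],c\rangle$ is symmetric in $a,b$ and antisymmetric in $b,c$. Such a form vanishes, which proves (2). □

## 2 A resisting oracle for convex quadratic inequalities

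For convex quadratic functions $g_1,\dots,g_M$ on $\mathbb R^N$, the map
$$F(x,y)=\Big(\sum_ly_l\nabla g_l(x),\ -g(x)\Big) \tag{4}$$
is quadratic and satisfies a.1). If $g(x^*)\le0$, then $(x^*,0)$ solves (1). An evaluation amounts to learning $g(x)$, all the $\nabla g_l(x)$, and $\sum_l y_l\nabla^2g_l$.

**Lemma 2.1.** *If $(x,y)$ is a weak $\delta$-solution for (4), then $\|g(x)_+\|\le\delta$.*

*Proof.* Let $v\in T^{[\varepsilon]}(x,y)$. Comparison with the point $(x,te_l)$ gives $\langle y-te_l,v^y+g(x)\rangle\ge-\varepsilon$ for all $t\ge0$. Thus $g_l(x)\le-v^y_l$ for every $l$. □

We insert the $m$ links of a chain into the constraints, one per evaluation. A new link would alter the Hessians already reported, so we cancel it by perturbing many other constraints. The perturbation has total size about $\sqrt m$ per link, and each constraint can absorb about $m^{-2}$. This is why about $m^{7/2}$ constraints are used.

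**Theorem 2.2.** *Let $k\ge0$, $m=k+1$, and suppose that*
$$M\ge300\,m^{7/2},\qquad N\ge(2m+1)(4m+1)^M,\qquad\delta<\frac{Ld^2}{256\,m^{5/2}}.$$
*For every deterministic method making at most $k$ evaluations there is a map (4), satisfying a.1)–a.3), for which the output is not a weak $\delta$-solution.*

*Proof.* Scaling preserves the form (4), so we may take $L=16$ and $d^2=2m$. Then $\delta<1/(8m^{3/2})$. We may also assume that exactly $k$ evaluations are made. Denote their points by $(x_t,y_t)$, $1\le t\le k$, and the output by $(x_m,y_m)$. Put $n=M-1$ and $q=80m^2$.

Let $\Pi$ be the set of $\pi\in\mathbb R^n$ with $\|\pi\|\le1$ and entries in $\{0,1,\dots,4m\}/(mq)$. Choose mutually orthogonal subspaces $X_\pi\subset\mathbb R^N$, $\pi\in\Pi$, of dimension $2m+1$. For $l\le n$, let $D_l$ act as $\pi_lI$ on each $X_\pi$ and as zero on the orthogonal complement of their sum.

*The construction.* Set $c^0=c^{m+1}=0$. For $t=0,\dots,m$, once the first $t$ points are known, do the following.

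1. If $t<m$, consider the indices $l\le n$ with $\sum_{i\le t}|c^i_l|\le1/q$. Apply Lemma A.1 to the corresponding vectors $((y_1)_l,\dots,(y_t)_l,0,\dots,0)\in\mathbb R^m$. It gives an index $j_{t+1}$ and a vector $c^{t+1}$ supported on these indices. The vector $b^{t+1}=e_{j_{t+1}}+c^{t+1}\in\mathbb R^n$ satisfies
$$\sum_{l\le n}b^{t+1}_l(y_i)_l=0,\qquad 1\le i\le t. \tag{5}$$
2. Obtain $\pi^t$ by rounding the entries of $2|c^t|+2|c^{t+1}|$ up to multiples of $1/(mq)$. Choose a unit vector $u_t\in X_{\pi^t}$ orthogonal to $x_1,\dots,x_t,u_0,\dots,u_{t-1}$.
3. Define $g^t_M(x)=1-\langle u_0,x\rangle$ and
$$g^t_l(x)=D_l[x]+\sum_{i=1}^tb^i_l\langle u_{i-1}-u_i,x\rangle^2-\frac1{8m^2},\qquad l\le n.$$
If $1\le t\le k$, answer evaluation $t$ according to $g^t$.

Since $\|c^i\|_1\le\sqrt{2m}$, step 1 excludes at most $qm\sqrt{2m}\le114\,m^{7/2}$ indices. More than $2mq$ remain, as Lemma A.1 requires. The bounds of that lemma also give $\|\pi^t\|_\infty\le4/q$ and $\|\pi^t\|\le4/\sqrt q+2/\sqrt{mq}<1$. Hence $\pi^t\in\Pi$ and step 2 is possible. By the choice of indices, $\sum_i|c^i_l|\le2/q$, and so
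$$\sum_{t=0}^m\pi^t_l\le\frac8q+\frac{m+1}{mq}\le\frac1{8m^2}. \tag{6}$$

*Consistency.* Let $g=g^m$. For $i>t$, the vector $u_{i-1}-u_i$ is orthogonal to $x_t$. Thus link $i$ contributes nothing to the values and gradients at $x_t$. By (5), it contributes nothing to $\sum_l(y_t)_l\nabla^2g_l$ either. All the answers are therefore correct for $g$.

*The assumptions.* The $u_t$ are orthonormal eigenvectors of $D_l$, with eigenvalues $\pi^t_l$. Hence
$$\sum_{i=1}^m|c^i_l|\langle u_{i-1}-u_i,x\rangle^2\le\sum_{t=0}^m\pi^t_l\langle u_t,x\rangle^2\le D_l[x], \tag{7}$$
and each $g_l$ is convex. By (6), the point $x^*=\sum_tu_t$ satisfies $g(x^*)\le0$, and $\|x^*\|^2=m+1\le d^2$.

For a unit $h\in\mathbb R^N$ with components $h_\pi\in X_\pi$,
$$\big\|\big(\tfrac12\nabla^2g_l[h]\big)_{l\le n}\big\|=\Big\|\sum_\pi\|h_\pi\|^2\pi+\sum_i\langle u_{i-1}-u_i,h\rangle^2b^i\Big\|\le1+4(1+q^{-1/2})\le\frac{11}2 .$$
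Thus $\|\sum_l\xi_l\nabla^2g_l\|\le11\|\xi\|$ for all $\xi\in\mathbb R^M$. A displacement $(h,\xi)$ changes the diagonal part of the block matrix $DF$ by at most $11\|\xi\|$, and its off-diagonal part by at most $11\|h\|$. So $DF$ is Lipschitz with constant $11\sqrt2\le L$.

*The output.* If $\langle u_0,x_m\rangle\le1/2$, then $g_M(x_m)\ge1/2$. Otherwise, let $J=\{j_1,\dots,j_m\}$. Using (7) and $\langle u_m,x_m\rangle=0$, we obtain
$$\sum_{l\in J}g_l(x_m)\ge\sum_{i=1}^m\langle u_{i-1}-u_i,x_m\rangle^2-\frac1{8m}\ge\frac1{4m}-\frac1{8m}.$$
In both cases $\|g(x_m)_+\|\ge1/(8m^{3/2})>\delta$, and Lemma 2.1 applies. □

## 3 A wide neighborhood and a long-step target

From now on $L=d=1$, so that $K=1/\delta$.

**Lemma 3.1.** *If $\eta>0$, $y,s\ge0$ and $F(z)+\eta z=(0,s)$, then $\|z\|^2\le1+2\langle y,s\rangle/\eta$.*

*Proof.* Let $z^*$ be a solution with $\|z^*\|\le1$, and write $F(z^*)=(0,s^*)$. By monotonicity,
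$$\tfrac\eta2(\|z\|^2-1)\le\eta\langle z,z-z^*\rangle\le\langle y-y^*,s-s^*\rangle\le\langle y,s\rangle .\qquad□$$

**Lemma 3.2.** *Let $\mathcal S\subset\Omega\times\mathbb R^M$, $\hat z\in\Omega$ and $\eta,t>0$ be known. Suppose that some $(z,s)\in\mathcal S$ satisfies $F(z)+\eta z=(0,s)$ and $\|z-\hat z\|^2\le t$. Then one evaluation yields $(z',s')\in\mathcal S$ with $\|F(z')+\eta z'-(0,s')\|\le t$.*

*Proof.* Within distance $\sqrt t$ of $\hat z$, the linearization of $F$ at $\hat z$ has error at most $t/2$. Choose $(z',s')\in\mathcal S$ with $\|z'-\hat z\|^2\le t$ and linearized residual at most $t/2$. The pair $(z,s)$ shows that this is possible. □

For $0<\Delta\le\eta\le1$, let $\mathcal W(\Delta,\eta)$ be the set of pairs $(z,s)$ with $y,s>0$ and
$$\min_jy_js_j\ge\frac\Delta M,\qquad\langle y,s\rangle+\frac{\|F(z)+\eta z-(0,s)\|^2}{4\eta}\le10\Delta .$$
Our aim is to halve $\Delta$ in a single step. Until the end of Section 5, fix $(\bar z,\bar s)\in\mathcal W(\Delta,\eta)$ and write $\bar z=(\bar x,w)$. Define
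$$\omega=\frac\Delta M,\qquad\tau=\frac1{5\log(70M)},\qquad\sigma(u)=\frac1{2(u-1/5)}+\tau\log\frac{14M}u\quad(u>1/5).$$
Since $\tau\log(14M/u)\le1/5$,
$$u\sigma(u)\le\frac{u+\sigma(u)}5+\frac12,\qquad\text{and}\qquad u\sigma(u)\ge\frac12\ \text{ if }u\le14M. \tag{8}$$

For a point $z$ we write $u_j=y_j/w_j$. On $\mathcal D=\{z\mid y>w/5\}$ define
$$\beta_j(y)=\frac\omega{w_j}\sigma(u_j),\qquad G(z)=F(z)+\eta z-(0,\beta(y)).$$
The map $-(0,\beta)$ is the subdifferential of a closed convex function with domain $\mathcal D$. By the sum theorem [13], $G$ is maximal monotone. We will use the norm
$$|h|^2=B[h],\qquad B=\eta I+S(w)/5 .$$
By (3) and the inequality $(u-u')\log(u/u')\ge4(\sqrt u-\sqrt{u'})^2$, for $z,z'\in\mathcal D$ and $h=z'-z$,
$$\langle G(z')-G(z),h\rangle\ge\eta\|h\|^2+\tfrac12S(y+y')[h]+4\omega\tau\sum_j\Big(\sqrt{u_j}-\sqrt{u'_j}\Big)^2\ge|h|^2. \tag{9}$$

**Lemma 3.3.** *For $z\in\mathcal D$ and $h=z-\bar z$,*
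$$\tfrac45\,\omega\sum_j\big(u_j+\sigma(u_j)_+\big)\le10.5\,\Delta+\langle G(z),h\rangle,\qquad\tfrac12|h|^2\le20.5\,\Delta+\langle G(z),h\rangle .$$

*Proof.* Let $v=F(\bar z)+\eta\bar z-(0,\bar s)$ and $\sigma_j=\sigma(u_j)$. By (3) and $w_j\bar s_j\ge\omega$,
$$\begin{aligned}|h|^2&\le\langle G(z),h\rangle+\langle\beta(y)-\bar s,y-w\rangle-\langle v,h\rangle\\&\le\langle G(z),h\rangle-\omega\sum_j(u_j+\sigma_j-u_j\sigma_j)+\langle w,\bar s\rangle+\|v\|\,|h|/\sqrt\eta .\end{aligned}$$
Each summand is at least $\frac45(u_j+(\sigma_j)_+)-\frac12$. For $\sigma_j\ge0$ this follows from (8). For $\sigma_j<0$ it holds because then $u_j>1$.

To obtain the two inequalities, bound the last term by $\|v\|^2/(4\eta)+|h|^2$ and by $\|v\|^2/(2\eta)+|h|^2/2$, respectively. □

For $\rho\ge0$, let $z(\rho)$ be the unique zero of $G+\rho B(\cdot-\bar z)$. This is Minty's path of $G$, with base-point $\bar z$, in the norm $|\cdot|$. Its end point is our target.

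**Proposition 3.4.** *For all $\rho\ge0$,*
$$|z(\rho)-\bar z|^2\le\frac{41\Delta}{1+\rho}. \tag{10}$$
*Moreover, $z=z(0)$ and $s=\beta(y)$ satisfy $F(z)+\eta z=(0,s)$ and*
$$y,s>0,\qquad\min_jy_js_j\ge\frac\Delta{2M},\qquad\langle y,s\rangle\le3.3\,\Delta,\qquad\|z\|\le3. \tag{11}$$

*Proof.* At $z(\rho)$ we have $\langle G(z),h\rangle=-\rho|h|^2$, so the second inequality of Lemma 3.3 gives (10). At $z(0)$ the first one gives $\sum_j(u_j+\sigma(u_j)_+)\le14M$. Since $y_js_j=\omega u_j\sigma(u_j)$, the bounds (11) follow from (8), Lemma 3.1 and $\Delta\le\eta$. □

## 4 Models of $F$ and ball steps

A *model* is any map $\tilde F$ of degree at most two that is monotone in $\Omega$ and agrees with all the evaluations made so far. Models exist, since $F$ is one. Finding one is a semidefinite feasibility problem. Let $\tilde S_j$ be the matrices of Proposition 1.2 for $\tilde F$, and put $E_j=S_j-\tilde S_j$.

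Let $p$ be the least prime with $p\ge\max\{7,M^{1/7}\}$. Assign to the indices $j\le M$ distinct polynomials $P_j$ of degree at most $6$ over $\mathbb F_p$. The *sketch* consists of the $p^2+1$ evaluations at the origin and at the points
$$(0,w^{ab}),\qquad w^{ab}=\sum_{j:\,P_j(a)=b}w_je_j,\qquad a,b\in\mathbb F_p .$$
It reveals $S_0$ and all the $S(w^{ab})$. Hence it also reveals $S(w)=\sum_bS(w^{0b})$ and $B$. In this section and the next one we assume that the sketch has been made.

**Lemma 4.1.** *Every model satisfies $\pm w_jE_j\preceq(30/p)B$ for $j=1,\dots,M$.*

*Proof.* Let $U_j=p^{-1}\sum_aS(w^{a,P_j(a)})$. Two distinct polynomials of degree at most $6$ agree at no more than six points. Therefore
$$0\preceq U_j-w_jS_j\preceq\tfrac6pS(w)\preceq\tfrac{30}pB .$$
The same inequalities hold for $\tilde S_j$, with the same $U_j$. Subtract. □

Define
$$\gamma=\frac1{48},\qquad\kappa=\left\lceil\Big(\frac{120M}{\gamma^2\tau p}\Big)^{1/3}\right\rceil,\qquad r^2=\frac\Delta{\kappa^3}.$$
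By Lemma 4.1,
$$w_j\,|E_j[h,h']|\le\gamma^2\omega\tau\qquad\text{whenever }|h|,|h'|\le2r. \tag{12}$$

A *shifted operator with center $a$* is an operator $A=G+\rho B(\cdot-a)$ with $\rho\ge0$. For $o\in\overline{\mathcal D}$, let $\mathcal B=\{z\mid|z-o|\le r\}$. By [13] and (9), $A+\mathbf N_{\mathcal B}$ is maximal and strongly monotone. We call its unique zero the *ball step of $A$ at $o$*. The same definitions apply with a model in place of $F$.

**Proposition 4.2.** *Suppose that $a$ and $o$ are within a known $|\cdot|$-distance $R\ge\sqrt\Delta$ of $\bar z$, and let $0<\zeta\le r$. Then $\mathcal O(\log(2R/\zeta))$ evaluations yield a point of $\mathcal D\cap\mathcal B$ within $|\cdot|$-distance $\zeta$ of the ball step.*

*Proof.* Start at $z=o$ and repeat the following iteration. Evaluate at $z$, choose a model, and replace $z$ by the ball step $z_+$ at $o$ of the model's operator $\tilde A$.

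Let $c=(x^c,y^c)$ be the true ball step. There is $\mu\ge0$ with
$$A(c)+\mu B(c-o)=0,\qquad\mu(|c-o|-r)=0. \tag{13}$$
Define
$$H(z)=\omega\tau\sum_j\Big(\sqrt{u_j}-\sqrt{u^c_j}\Big)^2,\qquad V(z)=H(z)+S(y^c)[z-c]+(1+\rho+\mu)|z-c|^2 .$$
Consider one iteration. Put $h=z-c$ and $f=z_+-c$, and let $\tilde V$ be $V(z_+)$ with $\tilde S$ in place of $S$.

We have $\langle\tilde A(z_+),f\rangle\le0$. Since $z_+\in\mathcal B$, (13) gives $\langle A(c),f\rangle\ge\mu|f|^2/2$. By (2), $A(c)-\tilde A(c)=Q_E(h)$. Hence
$$\langle\tilde A(z_+)-\tilde A(c),f\rangle+\tfrac\mu2|f|^2\le\langle Q_E(h),f\rangle .$$
Apply (9) to the model, and use $y_+\ge w/5$ and $\tilde S(w)=S(w)$. This gives
$$\tilde V\le2E(h^y)[h,f]-E(f^y)[h]. \tag{14}$$
The evaluations at $z$ and at the origin imply $E(y)=0$, so
$$E(h^y)=-E(y^c). \tag{15}$$

*Contraction.* Let $W=S(y^c)+\tilde S(y^c)$ and $X=H(z)+H(z_+)+W[h]+W[f]$. For $u,u^c\ge0$ and $0<\theta\le1$,
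$$|u-u^c|\le\theta u^c+\frac2\theta\big(\sqrt u-\sqrt{u^c}\big)^2. \tag{16}$$
Take $z'\in\{z,z_+\}$ and $h_1,h_2\in\{h,f\}$, and use (16) with $\theta=\gamma$. Bound the first resulting sum by the semidefiniteness of $S_j,\tilde S_j$, and the second by (12). We obtain
$$|E(y'-y^c)[h_1,h_2]|\le\tfrac\gamma2\big(W[h_1]+W[h_2]\big)+2\gamma H(z')\le2\gamma X .$$
By (14), $\tilde V\le6\gamma X$. By (15), both $|E(y^c)[h]|$ and $|E(y^c)[f]|$ are at most $2\gamma X$. Consequently $V(z_+)\le8\gamma X$ and
$$X\le2V(z)+2\gamma X+V(z_+)+\tilde V\le2V(z)+16\gamma X .$$
Thus $X\le3V(z)$ and $V(z_+)\le V(z)/2$.

*The first iteration.* Let $Y=\omega\tau\sum_ju^c_j$. Using (12), (14), (15), and (16) with $\theta=1$, we get
$$\tilde V\le\gamma^2\big(3Y+2H(z_+)\big),\qquad V(z_+)\le\tilde V+\gamma^2Y .$$
Since $H(z_+)\le\tilde V$, it follows that $V(z_+)\le Y$. By Lemma 3.3 and (13),
$$Y\le10.5\,\Delta+\big(\rho|c-a|+\mu r\big)|c-\bar z|\le11(1+\rho+\mu)R^2 .$$
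After $i+1$ iterations, therefore, $|z-c|^2\le11\cdot2^{-i}R^2$. □

## 5 Following Minty's path with extrapolated proximal steps

All distances in this section are measured in $|\cdot|$. First we find the zero of a shifted operator, at a cost that depends on the quality of an initial guess.

**Lemma 5.1.** *Let $A$ be a shifted operator with center $a$ and zero $z_A$, and let $0<\zeta\le r$. Suppose that $a$, $z_A$ and a given point $o$ are within a known distance $R\ge\sqrt\Delta$ of $\bar z$. A point of $\mathcal D$ within distance $\zeta$ of $z_A$ can be found with*
$$\mathcal O\Big(\big(1+|o-z_A|^2/r^2\big)\log(2R/\zeta)\Big)$$
*evaluations.*

*Proof.* Project $o$ onto $\overline{\mathcal D}$, which does not increase its distance to $z_A$. Compute $o_+$ within $\zeta'=\zeta^2/(200R)$ of the ball step $c$ at $o$. If $|o_+-o|\le r/2$, return $o_+$. Otherwise repeat from $o_+$.

On termination $|c-o|<r$, so $c=z_A$ and the output is correct. In every iteration $B[o-c,c-z_A]\ge0$: this follows from (13) and monotonicity if $\mu>0$, while $c=z_A$ if $\mu=0$. In a non-terminal iteration $|c-o|\ge r/3$. Hence, as long as $|o-z_A|\le2R$,
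$$|o_+-z_A|^2\le|c-z_A|^2+5R\zeta'\le|o-z_A|^2-\frac{r^2}9+\frac{r^2}{40}\le|o-z_A|^2-\frac{r^2}{12}.$$
By induction all the points $o$ stay within $3R$ of $\bar z$, and there are at most $1+12|o-z_A|^2/r^2$ iterations, with $o$ the initial guess. Apply Proposition 4.2 to each of them. □

**Proposition 5.2.** *A point $\hat z\in\mathcal D$ with $\|\hat z-z(0)\|^2\le\Delta/4$ can be found with $\mathcal O(\kappa\log^3(2\kappa/\eta))$ evaluations.*

*Proof.* Let $\zeta=r\sqrt\eta/2$. Since $|h|^2\ge\eta\|h\|^2$, it suffices to come within distance $\zeta$ of $z(0)$. We approximate $z(\rho)$ to this accuracy for
$$\rho=2^i-1,\qquad i=\lceil3\log_2\kappa\rceil,\dots,1,0 .$$
For the first value, (10) gives $|z(\rho)-\bar z|\le7r$, and we use Lemma 5.1 with $o=\bar z$.

It remains to pass from $z(2\rho+1)$ to $z(\rho)$. Let $A=G+\rho B(\cdot-\bar z)$, and let $J\xi$ be the zero of
$$A+\kappa(1+\rho)B(\cdot-\xi).$$
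This is a shifted operator whose center lies between $\bar z$ and $\xi$. By (9), $J$ is a contraction with factor $\kappa/(\kappa+1)$ and fixed point $z(\rho)$. Define
$$\xi_0=z(2\rho+1),\qquad\xi_{-1}=\xi_0-\frac{\xi_0-\bar z}\kappa,\qquad\xi_{t+1}=J\xi_t,\qquad q_t=\xi_t-\xi_{t-1}.$$
Then $A(\xi_t)=-\kappa(1+\rho)Bq_t$ for all $t\ge0$. Monotonicity of $A$ gives $B[q_t-q_{t+1},q_{t+1}]\ge0$, that is, $|q_{t+1}-q_t|^2\le|q_t|^2-|q_{t+1}|^2$. Summing and using (10),
$$\sum_{t\ge0}|q_{t+1}-q_t|^2\le|q_0|^2\le\frac{41\Delta}{\kappa^2}=41\kappa r^2. \tag{17}$$

Let $\hat\xi_0$ be the available approximation of $\xi_0$, and set $\hat\xi_{-1}=\hat\xi_0-(\hat\xi_0-\bar z)/\kappa$. Compute $\hat\xi_{t+1}$ within $\zeta/(2\kappa+2)$ of $J\hat\xi_t$ by Lemma 5.1, from the guess $o_t=2\hat\xi_t-\hat\xi_{t-1}$. By contraction and induction,
$$|\hat\xi_t-\xi_t|\le\zeta,\qquad|\hat\xi_t-z(\rho)|\le\Big(\frac\kappa{\kappa+1}\Big)^t|\hat\xi_0-z(\rho)|+\frac\zeta2 .$$
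In particular, $|o_t-J\hat\xi_t|\le|q_{t+1}-q_t|+4r$. By (10) and contraction, $|\xi_t-\bar z|\le21\sqrt\Delta$, so Lemma 5.1 applies throughout with $R=40\sqrt\Delta$.

Accuracy $\zeta$ is reached after $\mathcal O(\kappa\log(2\kappa/\eta))$ steps. By (17) and Lemma 5.1, these steps use $\mathcal O(\kappa\log^2(2\kappa/\eta))$ evaluations in total. There are $\mathcal O(\log2\kappa)$ values of $\rho$. □

## 6 The algorithm and the optimal complexity

Assume that $K=1/\delta\ge2$, and define
$$\Delta_i=2^{-i},\qquad\eta_i=\max\{\Delta_i,\delta/2\}.$$

**Algorithm 1**

**Initialization.** Apply Lemma 3.2 with $\hat z=0$, $\eta=1$, $t=3$ and
$$\mathcal S=\{(z,s)\mid y,s>0,\ y_js_j=1/M\text{ for all }j\}.$$
Call the result $(z_0,s_0)$.

**Iterations.** For $i=0,1,\dots$, while $\Delta_i>\delta^2/160$:

**1)** Make the sketch for $(\bar z,\bar s)=(z_i,s_i)$, $\Delta=\Delta_i$ and $\eta=\eta_i$.

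**2)** Compute $\hat z$ as in Proposition 5.2.

**3)** Apply Lemma 3.2 with $t=\Delta_i/4$ and $\mathcal S$ defined by (11). Call the result $(z_{i+1},s_{i+1})$.

**Termination.** Return the result of Lemma 3.2 for $\hat z=z_i$, $\eta=t=\delta/2$ and
$$\mathcal S=\{(z,s)\mid y,s\ge0,\ \langle y,s\rangle=0,\ \|z\|\le1\}.$$

All free choices are made by fixed rules, so the method is deterministic. It evaluates $F$ only in $\Omega$, and it needs no bound on $F(0)$ or $DF(0)$.

**Theorem 6.1.** *Under a.1)–a.3), Algorithm 1 is well defined and returns a $\delta$-solution after $\mathcal O(M^{2/7}\log^5(MK))$ evaluations, with an absolute constant.*

*Proof.* By [14, Theorem 4.2], the system $F(z)+z=(0,s)$, $y_js_j=1/M$, has a solution with $y,s>0$. By Lemma 3.1 it satisfies $\|z\|^2\le3$. Hence the initialization is possible, and $(z_0,s_0)\in\mathcal W(1,1)$ because $1+9/4\le10$.

Suppose that $(z_i,s_i)\in\mathcal W(\Delta_i,\eta_i)$. Step 3 is possible by Propositions 3.4 and 5.2. Since $0\le\eta_i-\eta_{i+1}\le\Delta_{i+1}$ and $\|z_{i+1}\|\le3$,
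$$\|F(z_{i+1})+\eta_{i+1}z_{i+1}-(0,s_{i+1})\|\le3.5\,\Delta_{i+1}.$$
In view of (11), $\Delta_{i+1}\le\eta_{i+1}$ and $6.6+3.5^2/4<10$, the new pair belongs to $\mathcal W(\Delta_{i+1},\eta_{i+1})$.

At termination, $\eta=\eta_i=\delta/2$ and $\Delta_i\le\eta^2/40$. Let $z$ be the zero of $T+\eta I$. Then $F(z)+\eta z=(0,s)$ with $y,s\ge0$ and $\langle y,s\rangle=0$, and $\|z\|\le1$ by Lemma 3.1. With $v=F(z_i)+\eta z_i-(0,s_i)$, monotonicity gives
$$\eta\|z_i-z\|^2\le\langle y_i,s_i\rangle+\|v\|\,\|z_i-z\|\le20\Delta_i+\tfrac\eta2\|z_i-z\|^2 .$$
Thus $\|z_i-z\|^2\le\eta$, and the last step is possible. Its output $(z',s')$ satisfies $\|F(z')-(0,s')\|\le\eta+\eta\|z'\|\le\delta$.

There are $\mathcal O(\log K)$ iterations, each using $\mathcal O(p^2+\kappa\log^3(\kappa K))$ evaluations. By Bertrand's postulate $p=\Theta(M^{1/7})$, so $p^2=\mathcal O(M^{2/7})$ and $\kappa=\mathcal O(M^{2/7}\log^{1/3}(2M))$. □

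Let $\mathcal C(M,K)$ be the least $k$ with the following property: for every $N$, some deterministic method finds a $\delta$-solution of every problem satisfying a.1)–a.3) with at most $k$ evaluations.

**Theorem 6.2.** *There is an absolute constant $C$ such that, for all $M\ge1$ and $K\ge2$,*
$$\min\Big\{\Big(\frac M{300}\Big)^{2/7},\Big(\frac K{256}\Big)^{2/5}\Big\}-1\ \le\ \mathcal C(M,K)\ \le\ C\min\big\{M^{2/7}\log^5(MK),\ K^{2/5}\log^6K\big\}.$$
*The same bounds hold if only weak $\delta$-solutions are required.*

*Proof.* The lower bound follows from Theorem 2.2, and the first upper bound from Theorem 6.1.

For the second we use the following case of [15, Theorem 3.3]. Let $\Phi$ be monotone, with $1$-Lipschitz Jacobian, on a known compact convex set $Z$ of diameter at most $D$, and let $Q=D^2/\epsilon\ge2$. Then a deterministic method finds $z\in Z$ and $\nu\in\mathbf N_Z(z)$ with $\|\Phi(z)+\nu\|\le\epsilon$, using $\mathcal O(Q^{2/5}\log^6Q)$ evaluations in any dimension.

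Take $\eta=\delta/2$, $\Phi=F+\eta I$, $\epsilon=\eta/2$ and $Z=\{z\in\Omega\mid\|z\|\le2\}$. The zero of $T+\eta I$ has norm at most $1$. By strong monotonicity the output lies within $1/2$ of it, so $\|z\|\le3/2$. Hence $\nu=-(0,s)\in\mathbf N_\Omega(z)$, and $\|F(z)-(0,s)\|\le2\eta=\delta$. □

Finally, we describe all dimension-free deterministic estimates of product form that are valid for quadratic maps.

**Corollary 6.3.** *Let $a,b\ge0$. The bound $\mathcal C(M,K)=\mathcal O(M^aK^b\log^c(MK))$ holds for some constant $c$ if and only if $7a+5b\ge2$.*

*Proof.* For necessity, take $M=\lceil300m^{7/2}\rceil$ and $K=256m^{5/2}$ in Theorem 6.2, and let $m\to\infty$. For sufficiency, put $t=\min\{M^{2/7},K^{2/5}\}\ge1$ and note that $t\le t^{(7a+5b)/2}\le M^aK^b$. □

## A A linear dependence with one large coefficient

The first part of the proof below is the known determinant construction of small volumetric spanners; see [1, 6].

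**Lemma A.1.** *Let $m,q$ be positive integers and let $(a_l)_{l\in I}$ be a finite family of more than $2mq$ vectors in $\mathbb R^m$. There are $j\in I$ and $c\in\mathbb R^I$, with at most $2mq$ non-zero entries, such that*
$$a_j+\sum_lc_la_l=0,\qquad\|c\|_\infty\le\frac1q,\qquad\|c\|\le\frac1{\sqrt q},\qquad\|c\|_1\le\sqrt{2m}.$$

*Proof.* We first find $I_1\subset I$ of size $2m$ such that every $a_j$ with $j\notin I_1$ equals $\sum_{l\in I_1}\alpha_la_l$ for some $\alpha$ with $\|\alpha\|\le1$. This is trivial if all the vectors vanish. Otherwise, work in their span and choose $I_1$ to maximize the determinant of $\Gamma=\sum_{l\in I_1}a_la_l^{\top}$. This maximum is positive.

For $j\notin I_1$, let $\Gamma'=\Gamma+a_ja_j^\top$ and $\ell_l=a_l^\top(\Gamma')^{-1}a_l$ for $l\in I_1\cup\{j\}$. These $2m+1$ numbers sum to at most $m$. Removing $a_la_l^\top$ from $\Gamma'$ multiplies its determinant by $1-\ell_l$. By maximality, $\ell_j$ is therefore the smallest of them, and $\ell_j<1/2$. The coefficients $\alpha_l=a_l^\top\Gamma^{-1}a_j$ represent $a_j$, and
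$$\|\alpha\|^2=a_j^\top\Gamma^{-1}a_j=\frac{\ell_j}{1-\ell_j}\le1 .$$

Remove $I_1$ and repeat, obtaining disjoint sets $I_1,\dots,I_q$. Some index $j$ is left. The vector $a_j$ has a representation $\alpha^i$ supported on each $I_i$, with $\|\alpha^i\|\le1$. Take $c=-q^{-1}\sum_i\alpha^i$. □
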